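# Minimax rates of label-driven Markov sampling for Hölder classification: the joint effect of mixing time and pilot stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification from uniformly ergodic Markov chain (u.e.M.c.) samples whose inputs move in response to the labels. We determine the minimax excess misclassification error, up to logarithmic factors, for every large chain length $m$, every mixing time $\tau\le m$ and every fixed number of sampling stages. The test inputs are uniform on $[0,1]^d$, the regression function is $\beta$-Hölder with $\beta\le1$, and Tsybakov's condition holds with exponent $0<q\le1/\beta$ and a sufficiently large constant. Labels may be requested repeatedly at any input, and all of them are counted. For $\tau$ up to an explicit power of $m$, one optimally designed chain is worth $m\tau^g$ independent examples. Here $g=q/2$ if $q\le2$. For larger $q$ the exponent has infinitely many regimes and can be arbitrarily large. Gaussian kernel support vector machine classification (SVMC) attains these rates, directly with strong regularization in the one-stage case and after an acceptance step in general.

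*Keywords:* Markov sampling; Mixing time; Minimax learning rate; Gaussian RBF kernels; SVMC; Active learning

## 1. Introduction

The learning rates of SVMC with Gaussian kernels were first studied for independent and identically distributed (i.i.d.) samples (Steinwart & Scovel, 2007). Much later work has removed independence. For example, Steinwart, Hush, and Scovel (2009) proved consistency for dependent observations. Steinwart and Christmann (2009) obtained fast rates for mixing processes. Paulin (2015) gave concentration inequalities in which $m$ steps of a chain with mixing time $\tau$ count as about $m/\tau$ independent examples. Shihab, Akter, and Sharma (2026) gave a minimax lower bound for classification under Markov dependence. In these works dependence is a cost.

Markov sampling introduces dependence on purpose. Zou, Peng, and Xu (2013) and Xu et al. (2014) trained a pilot classifier and used it to drive a chain over the data. Zou et al. (2018) repeated this procedure several times. Xu et al. (2014) observed smaller errors than with independent sampling, although their bounds aim only to match i.i.d. rates. Such methods have two resources. First, the chain remembers recent labels for about one mixing time. Second, a pilot carries information from one stage to the next. We ask how much these resources can be worth.

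We answer this question, up to logarithms, for samplers that may request a label at any input, over the Hölder classes with Tsybakov noise specified in Definition 1. For $p$ stages of length $m$, and $\tau$ up to an explicit power of $m$, the optimal error is that of an i.i.d. sample of size
$$m^{1+\nu+\cdots+\nu^{p-1}}\,\tau^{g\nu^{p-1}},\qquad \nu=\frac{\beta q}{2\beta+d},$$
where $g>0$ is given in (6). Theorem 1 covers all $\tau\le m$. The lower bound holds for every state space, transition rule and classifier. The upper bound uses a branching sampler. In particular, a single chain with no pilot reaches the rate of unrestricted active learning once $\tau$ passes an explicit threshold.

Section 2 describes the model, and Section 3 states the learning rates. Section 4 gives the sampling algorithms, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. SVMC algorithm

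Let $X=[0,1]^d$ and $\mathcal Z=X\times\{-1,1\}$. For a distribution $\psi$ on $\mathcal Z$, let $f_\psi(x)=\mathrm E[y\mid x]$ and $f_c=\operatorname{sgn}(f_\psi)$. The excess misclassification error of a classifier $h$ is
$$\mathcal R(h)-\mathcal R(f_c)=\int_{\{h\ne f_c\}}|f_\psi|\,d\psi_X .$$
Let $K_\sigma(x,x')=\exp(-\sigma^2\|x-x'\|^2)$, with reproducing kernel Hilbert space $\mathcal H_K^\sigma$. Given a sample $S$ of size $n$, SVMC returns the sign of
$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_K^\sigma}\Big\{\frac1n\sum_{i=1}^n(1-y_if(x_i))_++\lambda\|f\|_K^2\Big\}.\tag{1}$$

**Definition 1.** Let $0<\beta\le1$, $0<q\le1/\beta$ and $C_\beta,C_q\ge1$. The class $\mathcal P$ consists of all $\psi$ with uniform marginal such that
$$|f_\psi(x)-f_\psi(x')|\le C_\beta\|x-x'\|^\beta,\qquad \psi_X(|f_\psi|\le s)\le C_qs^q\quad(s>0).$$

**Remark 1.** If $\beta q>1$, the regression function cannot cross zero in the interior of $X$ (Audibert & Tsybakov, 2007, Proposition 3.4). Members of $\mathcal P$ have every geometric noise exponent below $\beta(1+q)/d$ (Steinwart & Scovel, 2007), so they satisfy the noise condition used by Xu et al. (2014). The proofs do not use these two facts.

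### 2.2. Uniformly ergodic Markov samplers

A *Markov sampler* consists of a measurable state space, a map $\chi$ from states to $X$, an initial law and a transition kernel. None of these depends on $\psi$. In state $w_i$ the sampler queries $x_i=\chi(w_i)$ and receives a fresh label $y_i$ with mean $f_\psi(x_i)$. It then draws $w_{i+1}$ given $(w_i,y_i)$. Thus $(w_i,y_i)$ is a homogeneous Markov chain. Write $P_\psi$ for its kernel.

**Definition 2.** The sampler is *$\tau$-mixing* if for every $\psi\in\mathcal P$ there is a stationary law $\pi_\psi$ with
$$\sup_{w,y}\|P_\psi^n(\cdot\mid w,y)-\pi_\psi\|_{TV}\le2\cdot2^{-n/\tau}\qquad(n\ge1).$$

This is uniform ergodicity with constants $\gamma=2$ and $\rho=2^{-1/\tau}$. Independent sampling is $1$-mixing.

A *$p$-stage scheme* runs $p$ such samplers for $m$ steps each. Each sampler may be chosen using everything observed in the earlier stages, which act as pilots. The output $\hat h$ may depend on all states and labels. Define
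$$\mathfrak R(m,\tau,p)=\inf_{\text{schemes}}\ \sup_{\psi\in\mathcal P}\ \mathrm E\,[\mathcal R(\hat h)-\mathcal R(f_c)].$$

Throughout, we put
$$D=d/\beta,\qquad \kappa=q/D\le1,\qquad L=(\ln m)^2 .$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,q,C_\beta,C_q,p$. We take $m$ sufficiently large in terms of these parameters. A quantity is *negligible* if it is at most $e^{-cL}$. It remains so after multiplication by a fixed power of $m$.

For $0<s\le1$, let $Q(x,s)$ be the largest dyadic cube containing $x$ with $C_\beta(\operatorname{diam}Q)^\beta\le s/16$. Its volume satisfies $|Q(x,s)|\asymp s^D$. In every partition into cubes, each boundary point is assigned to one cube.

## 3. Estimating learning rates

The rates are governed by the following quantity.

**Definition 3.** For $\tau\ge1$ and $0<t\le a\le1$, put
$$\omega_\tau(s)=\max\{1,\tau s^2\},\qquad u=\min\{a,\max\{t,\tau^{-1/2}\}\}.$$
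A *ladder* is a sequence $u=b_0\le b_1\le\dots\le b_k\le a$, with $k\ge0$ and $b_i\le b_{i-1}^\kappa$. Set
$$\Gamma(\tau,t,a)=\inf_{\text{ladders}}b_k^{-q}\prod_{i=1}^k\omega_\tau(b_i),\qquad \Phi(\tau,t,a)=t^{2+D}\,\Gamma(\tau,t,a).\tag{2}$$

Informally, $\Gamma$ is the factor by which a chain can raise the sampling density on $\{|f_\psi|\le t\}$ after a pilot has located $\{|f_\psi|\le a\}$. Detecting a dip of depth $b$ takes about $b^{-2}$ labels, so the chain can examine about $\tau b^2$ candidate dips before it forgets. Such a dip has volume about $b^D$. The condition $b_i^D\le b_{i-1}^q$ says that the noise condition leaves room for a dip from height $b_i$ to height $b_{i-1}$.

**Lemma 1.** *(i) We have $1\le\Gamma\le t^{-q}$, and the infimum in (2) is attained with $k\le k_0(d,\beta,q)$.*

*(ii) Let $\rho\ge1$, $t/\rho\le t'\le t$, $a/\rho\le a'\le a$, $t'\le a'$ and $\tau\le\tau'\le\rho^2\tau$. Then*
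$$\Gamma(\tau',t',a')\le\rho^q(\tau'/\tau)^{k_0}\,\Gamma(\tau,t,a).$$

*(iii) The function $\Phi$ is continuous and strictly increasing in $t$, from $0$ to $a^{2+D-q}$.*

Put $t_\infty=m^{-1/(2+D-q)}$. By Lemma 1 and induction, the equations
$$t_0=1,\qquad m\,\Phi(\tau,t_j,t_{j-1})=1\tag{3}$$
define a nonincreasing sequence with $t_\infty\le t_j\le m^{-1/(2+D)}$ for $j\ge1$.

The first result describes one stage of Algorithm 1 in Section 4. That algorithm runs in independent *tours*.

**Proposition 1.** *Let $1\le\tau\le m$, $\tau_0=\max\{1,\tau/L^7\}$ and $0<t\le a\le1$. Suppose that $m\Phi(\tau_0,t,a)\ge L^7$, and put $v=\max\{t,\tau_0^{-1/2}\}$. For every $U\subset X$, Algorithm 1 with input $(t,a,U)$ is a $\tau$-mixing sampler with finitely many states.*

*Suppose also that $\psi\in\mathcal P$ and $|f_\psi|\le a$ on $U$. Put $s_x=|f_\psi(x)|$ if $|f_\psi(x)|>v$, and $s_x=t$ otherwise. Except with negligible probability, the tours completed in $m$ steps place at least $L^2/(4s_x^2)$ examples in $Q(x,s_x)$, simultaneously for all $x\in U$.*

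Our main result is that no scheme does substantially better than repeated use of this sampler.

**Theorem 1.** *Fix $p\ge1$. Let $\mathcal P$ be as in Definition 1, with $C_q$ at least a constant depending on $d,\beta,q,p$. For all sufficiently large $m$ and all $1\le\tau\le m$,*
$$(\ln m)^{-C}\,t_p^{1+q}\le\mathfrak R(m,\tau,p)\le(\ln m)^{C}\,t_p^{1+q}.\tag{4}$$

**Corollary 1.** *With $u=\max\{t,\tau^{-1/2}\}$,*
$$\Gamma(\tau,t,1)=\min_{k\ge0}\ \tau^k\,u^{2(\kappa+\cdots+\kappa^k)-q\kappa^k}.\tag{5}$$
*Put $\nu=\beta q/(2\beta+d)$ and*
$$g=\min_{k\ge0}\Big\{\sum_{i=1}^k(1-\kappa^i)+\frac q2\,\kappa^k\Big\}.\tag{6}$$
*Under the assumptions of Theorem 1, the following hold.*

*(i) If $\tau\le m^{2\beta/(2\beta+d-2\beta g)}$, then $\mathfrak R(m,\tau,p)$ equals, up to logarithmic factors,*
$$\Big(m^{1+\nu+\cdots+\nu^{p-1}}\,\tau^{g\nu^{p-1}}\Big)^{-\beta(1+q)/(2\beta+d)}.$$

*(ii) If $q\le2$ or $\kappa=1$, then $g=q/2$. If $\kappa<1$, term $k\ge1$ in (6) is smaller than term $k-1$ exactly when $q>2(1+\kappa^{-1}+\cdots+\kappa^{1-k})$.*

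*(iii) We have $t_1=t_\infty$ if and only if $\tau\ge t_\infty^{-\max\{2,\ q-\kappa(q-2)\}}$.*

The upper bound can be attained by SVMC.

**Theorem 2.** *Let $1\le\tau\le m$ and $\sigma=\hat t_p^{-1/\beta}$, with $\hat t_p$ as in Algorithm 2. In each case below, the expected excess error of $\operatorname{sgn}(f_{S,\lambda})$ is at most $(\ln m)^Ct_p^{1+q}$, uniformly over $\mathcal P$.*

*(a) Here $p=1$, $\lambda\ge1/2$, and $S$ consists of all examples in the completed tours of Algorithm 1 with input $(\hat t_1,1,X)$. After an arbitrarily small perturbation of $\chi$, which preserves the bound, the sequence $(x_i,y_i)$ is itself a u.e.M.c. on a finite subset of $\mathcal Z$, with the constants of Definition 2.*

*(b) Here $p$ is any fixed integer, $\lambda\ge m^{-2}$, and $S$ consists of the examples accepted by Algorithm 2.*

Lemma 1 is proved in Appendix A, and the other results in Appendix B.

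We compare Theorem 1 with the closest known rates. For $p=\tau=1$ it gives the passive rate $m^{-\beta(1+q)/(2\beta+d)}$ of Audibert and Tsybakov (2007). Above the threshold in Corollary 1(iii), which never exceeds $m$, it gives the active rate $m^{-\beta(1+q)/(2\beta+d-\beta q)}$ of Minsker (2012) and Locatelli, Carpentier, and Kpotufe (2017). Theorem 1 determines the rates between these endpoints.

For example, take $d=2$ and $\beta=q=1$. Independent sampling gives $m^{-1/2}$. One chain gives $m^{-1/2}\tau^{-1/4}$, and reaches the active rate $m^{-2/3}$ at $\tau=m^{2/3}$.

Next take $d=2$ and $\beta=1/q$. The formula for $g$ changes at $q=2,6,14,30,\dots$, and $g\to\infty$ as $q\to\infty$. At $q=4$ we have $g=3/2$, so the gain is superlinear in the mixing time.

## 4. Markov sampling algorithms

### 4.1. Construction

Fix $(t,a,U)$, and take $\tau_0$ and $v$ from Proposition 1. Put $u=\min\{a,v\}$, $\omega=\omega_{\tau_0}$ and
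$$M(s)=\min_{u\le s'\le s}\omega(s')\,\Gamma(\tau_0,s',a)\qquad(u\le s\le a).$$
Let $s_\ell=a2^{-\beta\ell}$ for $0\le\ell\le H$, where $H$ is the last index with $s_H\ge u$. Let $\mu_\ell$ be the largest power of two not exceeding $M(s_\ell)$. Lemma 2 shows that $\mu_{\ell+1}/\mu_\ell\in\{1,2\}$.

The cubes $Q(\cdot,s_\ell)$ are called *$\ell$-cubes*. Their side halves when $\ell$ increases by one. A *site* is the centre of a cube $Q(\cdot,t)$. Let $U^+$ be the union of the $0$-cubes meeting $U$, or $X$ if $U$ is empty. Finally, put
$$B=\lceil L^4\tau_0\rceil,\qquad n_{\max}=\lceil40L/v^2\rceil\le B .$$

**Algorithm 1** (Branching Markov sampling)

If $\tau\le L^7$, query independent uniform sites in $U^+$, and regard each query as a tour. Otherwise repeat the following tour.

*Step 1:* Form a forest with $\mu_0$ roots, in which each vertex of generation $\ell<H$ has $\mu_{\ell+1}/\mu_\ell$ children. Give the roots independent uniform sites in $X$. Give the children of a generation-$\ell$ vertex independent uniform sites in the $\ell$-cube containing its site. No label is read in this step. Roots with sites in $U^+$ are *eligible*.

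*Step 2:* Take the first untested eligible vertex in a fixed order and *test* it. That is, query its site until the sum of the $n$ labels read in this test has absolute value at least $2\sqrt{Ln}$, or until $n=n_{\max}$.

*Step 3:* If the vertex has generation $\ell<H$ and its test used at least $L/(4s_\ell^2)$ labels, make its children eligible. Return to Step 2 if an untested eligible vertex remains and the tour has used fewer than $B$ labels.

*Step 4:* Query one fixed site for the rest of the tour. After the $3B$-th label of the tour, and after each later label, end the tour with probability $1/B$.

**Algorithm 2** (Sampling in $p$ stages)

*Step 1:* Put $U_0=X$, $\hat t_0=1$ and $\hat t_j=L^{c_1}t_j$ for $j\ge1$, where $c_1$ is a large constant.

*Step 2:* In stage $j$, run Algorithm 1 with input $(\hat t_j,\hat t_{j-1},U_{j-1})$ for $m$ steps.

*Step 3:* Consider every dyadic cube $Q$ at least as large as the cubes $Q(\cdot,\hat t_p)$. Let $N_Q$ and $S_Q$ be the number and the sum of all labels read in $Q$ so far. *Certify* $Q$ with sign $\operatorname{sgn}(S_Q)$ if
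$$|S_Q|>\sqrt{LN_Q}+9N_QC_\beta(\operatorname{diam}Q)^\beta .\tag{7}$$
Remove the certified cubes from $U_{j-1}$ to obtain $U_j$. If $j<p$, start the next stage.

*Step 4:* Accept an example if it lies in a certified cube and its label is the sign of that cube.

### 4.2. Discussions and comparisons

Algorithm 1 stays longer where the labels are ambiguous, and it breeds new sites near such places. Step 4 makes the tour length independent of the labels, which gives the mixing bound for every $\psi$. When $q\le2$ the function $M$ is constant and no branching occurs.

Several ingredients have earlier sources.

- Repeated queries with a sequential stopping rule were used by Kääriäinen (2006) and Hanneke and Yang (2015).
- Duplicating particles that pass a level is the splitting idea of Aldous and Vazirani (1994).
- Certification of dyadic cubes follows Minsker (2012) and Locatelli et al. (2017).
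- Geometric sums in the number of stages are familiar from batched bandits (Perchet, Rigollet, Chassang, & Snowberg, 2016).
- The lower bound places signed bumps, as in Audibert and Tsybakov (2007), inside a variant of Mandelbrot's fractal percolation.

The new step is that the same quantity (2) controls both the branching schedule and the lower bound.

The sampler of Xu et al. (2014) reads the labels of independently drawn candidates. If these are modelled as i.i.d. draws from $\psi$ and all their labels are counted, it is a scheme with $p=\tau=1$. The gains above therefore depend on moving the inputs in response to labels.

The gains come from the sampler rather than from the hinge loss. In Theorem 2(a), SVMC reduces to a Gaussian kernel vote. In Theorem 2(b), the acceptance step has already removed the label noise.

## 5. Conclusions

For the classes of Definition 1, the recursion (3) determines the minimax error of Markov sampling up to logarithms. It covers every mixing time $\tau\le m$ and every fixed number of stages, and Gaussian kernel SVMC attains it in the two forms of Theorem 2. Our samplers use the class parameters, and their logarithmic factors are not optimized. We have not treated adaptation to unknown parameters, smoothness above one, or finite pools in which each label can be read only once.

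## Appendix A. Main tools

We write $f=f_\psi$.

**Proof of Lemma 1.** (i) All factors in (2) are at least one, and $k=0$ gives $u^{-q}\le t^{-q}$. If $\kappa=1$ or $u=a$, every ladder is constant and $k=0$ is optimal.

Otherwise $\tau^{-1/2}\le u<1$. If $k\ge1$, deleting $b_k$ divides the objective by
$$\tau b_k^2(b_{k-1}/b_k)^q\ge\tau b_k^{2+D}.$$
An interior term $b_i$ can be deleted without increasing the objective whenever $b_{i+1}\le b_{i-1}^\kappa$. We may therefore assume that $k=0$ or
$$u^{\kappa^{\lfloor k/2\rfloor}}\le b_k<\tau^{-1/(2+D)}\le u^{2/(2+D)}.$$
This bounds $k$, and compactness gives attainment.

(ii) The new value $u'$ lies in $[u/\rho,u]$. Given an optimal ladder with $k\le k_0$, put $b_i'=\min\{a',b_iu'/u\}$. This is a ladder for $(\tau',t',a')$, and $b_i/\rho\le b_i'\le b_i$. Substituting it in (2) gives the claim.

(iii) When $t$ increases, replace the terms of a ladder that are at most the new $u$ by the single term $u$. The objective does not increase, so $\Gamma$ is nonincreasing in $t$. By (ii), $t^q\Gamma$ is nondecreasing in $t$. Hence $\Phi$ is continuous and strictly increasing. Its limits follow from (i) and $\Gamma(\tau,a,a)=a^{-q}$. ∎

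Lemmas 2 and 3 use the assumptions of Proposition 1. Since $\Phi\le t^2$, these give $t\ge m^{-1/2}$ and $H\le C\ln m$.

**Lemma 2.** *We have $\mu_{\ell+1}/\mu_\ell\in\{1,2\}$ and $\mu_H\ge\tau_0v^2\,\Gamma(\tau_0,t,a)/4$. For $j\le i$,*
$$\mu_is_i^q\le\omega(s_i),\qquad \frac{\mu_i}{\mu_j}\min\Big\{1,\frac{s_i^q}{s_j^D}\Big\}\le2\omega(s_i).\tag{8}$$

**Proof.** Write $G(s)=\Gamma(\tau_0,s,a)$. For $s\in[u,a]$, its ladders start at $s$. The function $M$ is at least one and nonincreasing. By Lemma 1(ii), $s^q\omega(s)G(s)$ is nondecreasing, and hence so is $s^qM(s)$. Since $\beta q\le1$, this gives the first assertion and $M(s_H)\ge M(u)/2$.

The second assertion follows from $\omega(u)=\tau_0v^2$ and $G(u)=\Gamma(\tau_0,t,a)$. The first inequality in (8) follows from $G(s)\le s^{-q}$.

We next show that
$$M(s)\le\omega(s)M(s')\qquad\text{for }s\le s'\le\min\{a,s^\kappa\}.\tag{9}$$
Let the minimum defining $M(s')$ be attained at $s''$. If $s''\le s$, then $M(s)=M(s')$. Otherwise, prefixing $s$ to a ladder starting at $s''$ gives $G(s)\le\omega(s'')G(s'')=M(s')$. This proves (9).

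If $s_j\le s_i^\kappa$, apply (9) with $s'=s_j$. Otherwise apply it with $s'=s_i^\kappa$, and use
$$M(s')\le M(s_j)(s_j/s')^q\le M(s_j)(s_j/s')^D=M(s_j)\,s_j^D/s_i^q .$$
Rounding to powers of two completes the proof of (8). ∎

Let $\xi_e$ be the site of vertex $e$, and let $\ell(e)$ be its generation. Define
$$W=\sum_e\min\{n_{\max},\,10L/f(\xi_e)^2\}\ \mathbf 1\{|f(\xi_e)|\le14s_{\ell(e)}\}.$$
This variable depends on the sites but not on the labels.

**Lemma 3.** *Let $Q$ be a dyadic subcube of a $k$-cube, at least as large as the cubes $Q(\cdot,t)$. With probability at least $\min\{1,\mu_k|Q|\}/L$, we have $W\le B$ and some generation-$k$ site lies in $Q$.*

**Proof.** Fix a generation-$k$ vertex $e$ and condition on $\xi_e$. Sites in other trees are uniform in $X$.

Suppose that $e'\ne e$ and that their last common ancestor, possibly one of the two, has generation $j$. Given the $j$-cube of that ancestor, $\xi_e$ and $\xi_{e'}$ are independent uniform sites in it. Generation $\ell$ contains at most $\mu_\ell/\mu_j$ such vertices $e'$.

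The fraction of sites with $|f|\le14s_i$ is at most $\psi_X(|f|\le15s_i)\le Cs_i^q$. Within a $j$-cube, this fraction is at most $C\min\{1,s_i^q/s_j^D\}$. Also, the term of $W$ belonging to a generation-$\ell$ site $\xi$ is at most
$$CL\sum_{i=\ell}^H\frac{\tau_0}{\omega(s_i)}\,\mathbf 1\{|f(\xi)|\le14s_i\}.$$
To see this, take the last $i$ with a nonzero indicator. If $i<H$, then $|f(\xi)|>7s_i$ and $\tau_0/\omega(s_i)=s_i^{-2}$. If $i=H$, use $v^{-2}\le4\min\{\tau_0,s_H^{-2}\}$.

Summing over $j\le\ell\le i$ and using (8) and $\mu_\ell\le\mu_i$, we obtain
$$\mathrm E[W\mid\xi_e]\le n_{\max}+CL(H+1)^3\tau_0\le B/4 .$$
Let $N$ count the generation-$k$ vertices with sites in $Q$. Then
$$\mathrm E[N\mid\xi_e]\le1+\mu_k|Q|+\sum_{j<k}2^{k-j}2^{-d(k-j)}\le1+H+\mu_k|Q|=:\bar N .$$
By Markov's inequality, the event $\{W\le B,\ N\le4\bar N\}$ has conditional probability at least $1/2$. Summing over $e$ gives
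$$\mathrm{Prob}\{W\le B,\ N\ge1\}\ge\frac{\mathrm E[N\,\mathbf 1\{W\le B,\ N\le4\bar N\}]}{4\bar N}\ge\frac{\mu_k|Q|}{8\bar N}.$$
Since $8(H+2)\le L$, the claim follows. ∎

The lower bound uses two further lemmas.

**Lemma 4.** *Let $n=2\lceil\tau L\rceil$. Let $N_V^{(k)}$ count the queries in $V$ among the first $k$ steps of a $\tau$-mixing sampler. For $\psi\in\mathcal P$,*
$$\mathrm EN_V^{(m)}\le(1+2m/n)\,\mathrm EN_V^{(n)}+4m2^{-L}.$$

**Proof.** For $i>n/2$, the probability of $\{x_i\in V\}$ is within $2^{1-L}$ of its stationary value. Averaging over $n/2<i\le n$ bounds that value by $(2/n)\mathrm EN_V^{(n)}+2^{1-L}$. Apply this bound at the times $n<i\le m$, if there are any. ∎

**Lemma 5.** *Let $f,f'$ be regression functions bounded by $1/4$ in absolute value. Suppose that they agree outside $V$ and that $|f-f'|\le b$. Let $T\ge0$ be a statistic of a stopped sequential experiment that reads at most $1/(b^2L)$ labels in $V$. Then*
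$$\mathrm E_fT\le e^3\,\mathrm E_{f'}T+e^{-L}\sup T .$$

**Proof.** The log likelihood ratio is the sum of $\ln[(1+yf(x))/(1+yf'(x))]$ over the labels read in $V$. Each term has absolute value at most $4b/3$. Under $f$, its conditional mean is at most $(f-f')^2/(1-f'^2)\le2b^2$. These means sum to at most $2/L\le1$.

By the Azuma–Hoeffding inequality, the log likelihood ratio exceeds $3$ with probability at most $e^{-9L/8}$. Changing measure on the complementary event gives the claim. ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** If $\tau\le L^7$, the sampler is $1$-mixing, $v=1$, $s_x=t$ and $\Gamma(1,t,a)=a^{-q}$. For nonempty $U$ we have $|U^+|\le Ca^q$. The count in $Q(x,t)$ is thus binomial with mean at least $cmt^Da^{-q}\ge cL^7/t^2$. Chernoff's inequality and a union bound over cubes give the result. We now assume $\tau>L^7$ and proceed in three steps.

*Step 1: Mixing.* The state records the forest's sites, the labels read in the tests of the current tour, and the tour clock capped at $3B$. The state space is finite. Testing uses fewer than $B+n_{\max}\le2B$ labels, so the tour length depends only on the coins of Step 4.

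From any state, and for each $3B<i\le4B$, the next tour starts exactly $i$ steps later with probability at least
$$B^{-1}(1-1/B)^{4B}\ge1/(256B).$$
The subsequent evolution does not depend on the starting state. Hence all the laws $P_\psi^{4B}(\cdot\mid w,y)$ dominate a common measure of mass $1/256$. Doeblin's bound gives total variation distance at most $(255/256)^{\lfloor n/(4B)\rfloor}$. This is at most $2\cdot2^{-n/\tau}$, because $B\le2\tau/L^3$.

Put $J=\lfloor m/(8B)\rfloor\ge cL^3$. If fewer than $J$ tours are completed, then the first $5BJ$ coins contain fewer than $J$ successes. This has negligible probability.

*Step 2: Tests.* For each of the first $m$ tours, draw the forest in advance. Draw also a sequence of $m$ labels for each vertex and for Step 4. There are polynomially many sequences, by (8). By Hoeffding's inequality, except with negligible probability, every partial sum of length $n$ at a site $\xi$ is within $\sqrt{Ln}$ of $nf(\xi)$.

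On this event, the length $T$ of a test at $\xi$ satisfies
$$\min\{n_{\max},L/f(\xi)^2\}\le T\le\min\{n_{\max},10L/f(\xi)^2\}.\tag{10}$$
If $|f(\xi)|\ge v/2$, the label sum of the test is nonzero and has the sign of $f(\xi)$. The same holds for Step 4 of a completed tour, which reads at least $B\ge n_{\max}$ labels.

By (10), a tested vertex of generation $\ell<H$ makes its children eligible if $|f(\xi)|\le2s_\ell$. It does so only if $|f(\xi)|\le\sqrt{40}\,s_\ell$. Thus every eligible vertex $e$ has $|f(\xi_e)|\le14s_{\ell(e)}$. Without the budget, the tests would use at most $W$ labels in total. If $W\le B$, all eligible vertices are therefore tested.

*Step 3: Coverage.* Fix $x\in U$ and let $Q=Q(x,s_x)$. Let $k\le H$ be the largest index with $s_k\ge|f(x)|$.

If $|f(x)|>v$, then $s_x\le s_k<2s_x$. Otherwise $k=H$ and $s_x=t\le s_H$. In both cases $Q$ lies in the $k$-cube of $x$. The sequence $\mu_\ell s_\ell^D$ is nonincreasing, so Lemma 2 gives
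$$\mu_k|Q|\ge c\mu_Ht^D\ge c\,\tau_0(v/t)^2\,\Phi,\qquad \Phi=\Phi(\tau_0,t,a).$$

Consider a generation-$k$ vertex with site in $Q$. Its root lies in $U^+$. Its ancestor of generation $j$ lies in the $j$-cube of $x$, where $|f|\le2s_j$. On the events of Step 2 and Lemma 3, the tour therefore performs a test in $Q$.

The events of Lemma 3 are independent across tours. Their expected number among the first $J$ tours is at least
$$cL^{-5}\min\{m/\tau_0,\ (v/t)^2m\Phi\}\ge cL^2(v/t)^2 .$$
Here we used $m/\tau_0\ge L^7$ if $v=t$, and $m/\tau_0=mv^2\ge(v/t)^2m\Phi$ otherwise.

By Chernoff's inequality and a union bound, each of the polynomially many cubes $Q(x,s_x)$ receives at least $L(v/t)^2$ tests, except with negligible probability. By (10), each of these tests reads at least $L/(4\max\{|f(x)|,v\}^2)$ labels. The product is at least $L^2/(4s_x^2)$. ∎

**Proof of Theorem 1: upper bound.** Apply Lemma 1(ii) once to the resolutions and once to the mixing time. Since $q\le D$, this gives
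$$m\Phi(\tau_0,\hat t_j,\hat t_{j-1})\ge L^{2c_1-7(k_0+q/2)}\ge L^7$$
for large $c_1$.

Apply the Azuma–Hoeffding inequality to the successive visits to each cube $Q$, and take a union bound over cubes and visit counts. Except with negligible probability, at all times,
$$\Big|S_Q-\sum_{x_i\in Q}f(x_i)\Big|\le\sqrt{LN_Q}.$$
On this event, (7) shows that every point $x$ of a certified cube $Q$ has the certified sign and satisfies
$$|f(x)|>8C_\beta(\operatorname{diam}Q)^\beta .\tag{11}$$

Suppose that $|f|\le\hat t_{j-1}$ on $U_{j-1}$. Apply Proposition 1 conditionally on the earlier stages. Let $x\in U_{j-1}$ have $s=|f(x)|\ge\hat t_j$. Then $s_x\le s$, and $Q=Q(x,s_x)$ satisfies $\sqrt{L/N_Q}\le2s/\sqrt L$. Consequently
$$\frac{|S_Q|}{N_Q}\ge\frac{15s}{16}-\frac{2s}{\sqrt L}>\frac{2s}{\sqrt L}+\frac{9s}{16},$$
so $Q$ is certified.

By induction, $|f|\le\hat t_p$ on $U_p$ except with negligible probability. The classifier that uses the certified signs has expected excess error at most $C_q\hat t_p^{1+q}+e^{-cL}$. ∎

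**Proof of Theorem 1: lower bound.** Fix a $p$-stage scheme. The proof has five steps. Its constants depend only on $d,\beta,q,p$.

*Step 1: Levels.* Put $n=2\lceil\tau L\rceil$, $\tau_1=pnL$, $\check t_0=1$ and $\check t_j=L^{-c_2}t_j$ for $j\ge1$. For large $c_2$, two applications of Lemma 1(ii) give
$$m\,\check t_j^{\,2+D}\,\Gamma_j\le L^{-3},\qquad \Gamma_j=\Gamma(\tau_1,\check t_j,\check t_{j-1}).\tag{12}$$

Start a list with $a_0=1$. For $j=1,\dots,p$, append an optimal ladder for $\Gamma_j$ in decreasing order, and then append $\check t_j$. This yields $a_0\ge\dots\ge a_I$ with $I\le p(k_0+2)$. Let $i(j)$ be the position of the appended $\check t_j$, and put $i(0)=0$.

Call the step from $i$ to $i+1$ *sparse* if both entries belong to the same ladder, and *dense* otherwise. With $\rho_i=a_i/a_{i+1}$, set
$$(\theta_i,h_i,l_i)=\begin{cases}\big(\tfrac12\rho_i^{-q},\ 1,\ \lceil\rho_i^{1/\beta}\rceil\big)&\text{for a sparse step},\\[2pt] \big(\tfrac12,\ \lceil\rho_i^{q/d}\rceil,\ \lceil\rho_i^{1/\beta-q/d}\rceil\big)&\text{for a dense step.}\end{cases}$$

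*Step 2: A random regression function.* The only *cell* of level $0$ is $X$. A cell of level $i<I$ is *open* with probability $\theta_i$, and *closed* otherwise. For an open cell $V$, divide the concentric cube with one third of its side into $h_i^d$ equal blocks. Choose one block $V^\circ$ uniformly, and divide it into $l_i^d$ equal cells of level $i+1$. All choices are independent.

Let $r_i$ be the side of a level-$i$ cell, let $Z_i$ be the number of these cells, and put $\zeta_i=\mathrm EZ_i$. Then
$$12^{-i}a_i^{1/\beta}\le r_i\le a_i^{1/\beta},\qquad \zeta_i\asymp a_i^{q-D},\qquad \zeta_i\theta_i\ge c .$$
For a sparse step, the last bound follows from the ladder condition $a_i^D\le a_{i+1}^q$.

The martingale $Z_i/\zeta_i$ has increments of variance at most $1/(\zeta_i\theta_i)$. Hence $\mathrm EZ_I^2\le C\zeta_I^2$. Let
$$\mathcal G=\{Z_i\le\Lambda\zeta_i\text{ for all }i\}.$$
Its complement has probability at most $(I+1)/\Lambda$. By the Cauchy–Schwarz inequality, a large constant $\Lambda$ gives
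$$\mathrm E[Z_I\mathbf 1_{\mathcal G}]\ge\zeta_I/2 .\tag{13}$$
Closing a cell preserves $\mathcal G$.

For the rest of this proof, distances are in the maximum norm. Put $\bar a_i=a_i$ for $i<I$ and $\bar a_I=0$. Start with $F\equiv1$. For $i=0,\dots,I-1$ in turn, redefine $F$ on each open level-$i$ cell $V$ by
$$F(x)=\bar a_{i+1}+(a_i-\bar a_{i+1})\min\{1,\ 3\operatorname{dist}(x,V^\circ)/r_i\}^\beta .$$
On each level-$I$ cell $V$, put $F(x)=\varepsilon_V\operatorname{dist}(x,\partial V)^\beta$, with independent uniform signs $\varepsilon_V$.

At each level, the changes have disjoint supports, vanish on the cell boundaries and have bounded Hölder constants. Hence $f=\eta F$ has Hölder constant at most one for a small constant $\eta\le1/4$. Also $|F|\le a_i$ on every level-$i$ cell.

*Step 3: The noise condition.* Assume $\mathcal G$, and let $0<s<1$ and $\delta=s^{1/\beta}$. Since $q\le1/\beta$, we have
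$$a^q\min\{1,(s/a)^{1/\beta}\}\le s^q\qquad(a>0).$$
The set $\{|F|\le s\}$ is covered by three kinds of sets.

- The cells of a level with $a_i\le s$. Their volume is $Z_ir_i^d\le Cs^q$.
- The outer shells of width $\delta$ around the chosen blocks of level-$i$ cells with $a_i>s$. Their volume is at most
$$CZ_i\delta^d+CZ_{i+1}r_{i+1}^d\min\{1,\delta/r_{i+1}\}\le Ca_i^{q-D}s^D+Cs^q\le Cs^q .$$
- The inner shells of width $\delta$ in the level-$I$ cells. Their volume is at most $CZ_Ir_I^d\min\{1,\delta/r_I\}\le Cs^q$.

Thus, for $C_q$ large enough, $f$ defines a member of $\mathcal P$ whenever $\mathcal G$ holds.

*Step 4: Most final cells receive few queries.* Put $d_i=\lfloor1/(pa_i^2L)\rfloor$, which is nondecreasing in $i$. A cell of level at least $i(j)$ is *$j$-clean* if, for every $1\le j'\le j$, the level-$i(j')$ cell containing it receives at most $d_{i(j')}$ queries in stage $j'$. Every cell is $0$-clean.

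We shall repeatedly use the following comparison. Fix a possible level-$i$ cell $V$ with $i<I$. Condition on its presence and on all random choices other than those for $V$ and its descendants. Stop the experiment when it has chosen its $(pd_i+1)$-th query in $V$, before that label is read.

Lemma 5, with $b=a_i$, compares any configuration inside $V$ with the configuration in which $V$ is closed. The latter has conditional probability at least $1/2$. Hence every nonnegative, polynomially bounded statistic $T$ of the stopped experiment satisfies
$$\mathrm E[T\mid\text{any configuration in }V]\le e^3\,\mathrm E[T\mid V\text{ closed}]+e^{-cL}\le2e^3\,\mathrm ET+e^{-cL}.\tag{14}$$
There are polynomially many possible cells, so the sum of these error terms is negligible.

Fix a stage $j$, and run its sampler for $n$ steps, continuing past $m$ if necessary. Let $N_V$ count these queries in $V$. For $i(j-1)\le i\le i(j)$, define
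$$Y_i=\mathrm E\sum_{V\text{ of level }i}N_V\,\mathbf 1\{V\text{ is }(j-1)\text{-clean}\}\le n .$$
Such a clean cell receives at most $d_i$ queries in each earlier stage. Therefore
$$T=\mathbf 1\{V\text{ is }(j-1)\text{-clean}\}\min\{N_V,d_i+1\}$$
is determined by the stopped experiment. Moreover,
$$N_V\le\max\{1,n/(d_i+1)\}\min\{N_V,d_i+1\}\le\omega_{\tau_1}(a_i)\min\{N_V,d_i+1\}.$$
Only open cells contribute to $Y_{i+1}$. For a sparse step, (14) thus gives
$$Y_{i+1}\le C\rho_i^{-q}\,\omega_{\tau_1}(a_i)\,Y_i+e^{-cL}.\tag{15}$$

For the last step, $i=i(j)-1$, we claim that
$$Y_{i+1}\le C\rho_i^{-q}\,Y_i+e^{-cL}.\tag{16}$$
This is immediate if $\rho_i=1$. Otherwise $a_i\le\tau_1^{-1/2}$ by Definition 3, so $d_i\ge n$. For each block $V'$ of $V$, the statistic $N_{V'}\mathbf 1\{V\text{ is }(j-1)\text{-clean}\}$ is then determined by the stopped experiment. Apply (14) and average over the $h_i^d\ge\rho_i^q$ choices of $V^\circ$. This proves (16).

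Starting from $Y_{i(j-1)+1}\le n$, we multiply (15) along the ladder and then use (16). By (2), the result is
$$Y_{i(j)}\le Cn\,\Gamma_j\,\check t_j^{\,q}.$$

Return to the actual scheme. Say that a level-$i(j)$ cell *fails* if it is $(j-1)$-clean but not $j$-clean. On $\mathcal G$, Lemma 4 applies conditionally on $f$ and the earlier stages. Each failure requires more than $1/(p\check t_j^{\,2}L)$ queries in stage $j$. Since $n\le4mL$, (12) yields
$$\mathrm E[\mathbf 1_{\mathcal G}\,\#\{\text{failing cells of level }i(j)\}]\le CL^2m\,\Gamma_j\,\check t_j^{\,q+2}\le C\zeta_{i(j)}/L .\tag{17}$$

Let $j<p$. The failure of a level-$i(j)$ cell $V$ is also determined by the stopped experiment. Apply the first inequality in (14) to its indicator. Closing $V$ preserves $\mathcal G$ and has probability at least $1/2$. The mean number of level-$I$ cells in $V$ is $\zeta_I/\zeta_{i(j)}$. Therefore (17) gives
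$$\mathrm E[\mathbf 1_{\mathcal G}\,\#\{\text{level-}I\text{ cells inside failing cells of level }i(j)\}]\le C\zeta_I/L .$$
For $j=p$, this is (17) itself. Summing over $j$ and using (13), we obtain
$$\mathrm E[\mathbf 1_{\mathcal G}\,\#\{p\text{-clean cells of level }I\}]\ge\zeta_I/4 .\tag{18}$$

*Step 5: The error.* Fix a level-$I$ cell $V$ and $x\in V$. Condition on all of the construction except $\varepsilon_V$. This determines whether $\mathcal G$ holds.

A $p$-clean cell receives at most $pd_I$ queries. Lemma 5 therefore applies to the events $\{V\text{ is }p\text{-clean},\ \hat h(x)=\pm1\}$, under the two values of $\varepsilon_V$. Averaging over these values gives
$$\mathrm{Prob}\{V\text{ is }p\text{-clean}\}\le(1+e^3)\,\mathrm{Prob}\{\hat h(x)\ne\varepsilon_V\}+e^{-L}.$$
Since $\int_V|f|\ge cr_I^{d+\beta}$, inequality (18) implies
$$\sup_{\psi\in\mathcal P}\mathrm E[\mathcal R(\hat h)-\mathcal R(f_c)]\ge c\,\zeta_Ir_I^{d+\beta}\ge c\,\check t_p^{\,1+q}.$$
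This is the lower bound in (4). ∎

**Proof of Corollary 1.** For $a=1$, write $b_i=u^{e_1\cdots e_i}$ with $e_i\in[\kappa,1]$. The logarithm of the objective in (2) is affine in each $e_i$ separately. We may thus take $e_i\in\{\kappa,1\}$. Deleting repeated terms gives (5).

If $t\le\tau^{-1/2}$, then (5) equals $\tau^g$. Under the condition in (i), we therefore have $t_1=(m\tau^g)^{-1/(2+D)}\le\tau^{-1/2}$. For $a\le\tau^{-1/2}$ we have $\Gamma=a^{-q}$. Hence $t_j^{2+D}=t_{j-1}^q/m$ for $j\ge2$, and (i) follows.

The ratio of term $k$ to term $k-1$ in (5) is
$$\tau\,u^{\kappa^{k-1}(q-\kappa(q-2))},$$
which is nondecreasing in $k$. Taking $u=\tau^{-1/2}$ with $\tau>1$ gives (ii). Finally, $t_1=t_\infty$ means that $\Gamma(\tau,t_\infty,1)=t_\infty^{-q}$. This holds exactly when $u=t_\infty$ and the first ratio is at least one, which is (iii). ∎

**Proof of Theorem 2.** Write $t=\hat t_p$. Points with $|f|<Lt$ contribute at most $C_q(Lt)^{1+q}$ to the error. It suffices to show that each other point is misclassified with negligible probability.

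By symmetry, fix $x$ with $s=f(x)\ge Lt$. Put $R=(s/(2C_\beta))^{1/\beta}\le1$. Then $f\ge s/2$ within distance $R$ of $x$, and $\sigma^2R^2\ge L$.

(a) Let $m'$ be the end of the last completed tour, and put
$$A(x)=\sum_{i\le m'}y_iK_\sigma(x,x_i).$$
The function $A/(2\lambda m')$ minimizes the objective obtained by deleting the positive parts in (1). That objective is a lower bound for the original one. The two agree at this function, because it is bounded by one when $\lambda\ge1/2$. Hence $f_{S,\lambda}=A/(2\lambda m')$.

Suppose first that $s>v$. By Step 2 in the proof of Proposition 1, every test and every run of Step 4 within distance $R$ of $x$ has label sum at least one. The cube $Q(x,s)$ contains examples and has diameter at most $R/8$. Thus
$$A(x)\ge e^{-\sigma^2R^2/64}-me^{-\sigma^2R^2}\ge\tfrac12e^{-\sigma^2}.$$

Suppose next that $s\le v$. Condition on the coins that end the tours, which fixes $m'$. Put $k_i=K_\sigma(x,x_i)\mathbf 1\{\|x-x_i\|\le R\}$. Hoeffding's lemma gives
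$$\mathrm E[e^{-sk_iy_i/2}\mid\text{past},x_i]\le e^{-s^2k_i/8}.$$
Iterating and using Markov's inequality, we have with probability at least $1-e^{-L}$ that
$$\sum_{i\le m'}k_iy_i\ge\frac s4\sum_{i\le m'}k_i-\frac{2L}s .$$
Since $\operatorname{diam}Q(x,t)\le1/\sigma$, Proposition 1 gives $\sum k_i\ge L^2/(4et^2)\ge12L/s^2$. Hence $A(x)\ge L-me^{-L}\ge1$.

The state space is finite, so we may replace $\chi$ by an injective map within distance $\epsilon$ of it. The pair $(x_i,y_i)$ then determines $(w_i,y_i)$ and is a Markov chain. The mixing proof is unchanged.

The original and perturbed state and label sequences can be coupled to agree except with probability $mC_\beta\epsilon^\beta$. When they agree, $A(x)$ changes by at most $m\sigma\epsilon$. A sufficiently small $\epsilon$, independent of $\psi$ and $x$, therefore preserves the conclusion.

(b) Work on the event used for the upper bound of Theorem 1. Every accepted example has the Bayes label, so no negative one lies within distance $R$ of $x$. The point $x$ lies in a certified cube, whose diameter is at most $R/4$ by (11). That cube contains an accepted positive example, which we index as $x_1$.

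Let $n=|S|$ and $\bar\alpha=1/(2\lambda n)$. The optimality conditions for (1) give
$$f_{S,\lambda}=\sum_i\alpha_iy_iK_\sigma(x_i,\cdot),\qquad 0\le\alpha_i\le\bar\alpha,$$
and either $\alpha_1=\bar\alpha$ or $f_{S,\lambda}(x_1)\ge1$. In the second case, the positive examples within distance $R/4$ of $x_1$ have total coefficient at least $1-m^2e^{-L/16}\ge1/2$. In both cases,
$$f_{S,\lambda}(x)\ge\min\{\bar\alpha,\tfrac12\}\,e^{-\sigma^2R^2/4}-n\bar\alpha\,e^{-\sigma^2R^2}.$$
This is positive, because $n\bar\alpha/\min\{\bar\alpha,1/2\}\le\max\{pm,m^2\}<e^{3L/4}$. ∎

## References

Aldous, D., & Vazirani, U. (1994). "Go with the winners" algorithms. In *Proceedings of the 35th IEEE Symposium on Foundations of Computer Science* (pp. 492–501).

Audibert, J.-Y., & Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, *35*, 608–633.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, *16*, 3487–3602.

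Kääriäinen, M. (2006). Active learning in the non-realizable case. In *Algorithmic Learning Theory* (pp. 63–77).

Locatelli, A., Carpentier, A., & Kpotufe, S. (2017). Adaptivity to noise parameters in nonparametric active learning. *Proceedings of Machine Learning Research*, *65*.

Minsker, S. (2012). Plug-in approach to active learning. *Journal of Machine Learning Research*, *13*, 67–90.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, *20*(79).

Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, *44*, 660–681.

Shihab, I. F., Akter, S., & Sharma, A. (2026). Minimax optimality and spectral routing for majority-vote ensembles under Markov dependence. arXiv:2604.13414.

Steinwart, I., & Christmann, A. (2009). Fast learning from non-i.i.d. observations. In *Advances in Neural Information Processing Systems* (pp. 1768–1776).

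Steinwart, I., Hush, D., & Scovel, C. (2009). Learning from dependent observations. *Journal of Multivariate Analysis*, *100*, 175–194.

Steinwart, I., & Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, *35*, 575–607.

Xu, J., Tang, Y. Y., Zou, B., Xu, Z., Li, L., & Lu, Y. (2014). Generalization performance of Gaussian kernels SVMC based on Markov sampling. *Neural Networks*, *53*, 40–51.

Zou, B., Peng, Z. M., & Xu, Z. B. (2013). The learning performance of support vector machine classification based on Markov sampling. *Science China: Information Sciences*, *56*, 032110.

Zou, B., Xu, C., Lu, Y., Tang, Y. Y., Xu, J., & You, X. (2018). $k$-times Markov sampling for SVMC. *IEEE Transactions on Neural Networks and Learning Systems*, *29*, 1328–1341.
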